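# Stable invariant subspaces of real and complex $H$-selfadjoint matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical Jordan bases of $H$-selfadjoint matrices are Lipschitz stable as long as the Jordan structure is kept fixed. This was shown by Bella, Olshevsky and Prasad in the complex case, and by Dogruer Akgul, Minenkova and Olshevsky in the real case. We drop the restriction on the Jordan structure and determine all invariant subspaces that survive every small selfadjoint perturbation. The answer is an explicit list in terms of block sizes and signs, one for complex and one for real matrices. Every such subspace is Hölder stable, and only the spectral subspaces are Lipschitz stable. The real case rests on a matroid parity argument, which also gives a real version of Langer's factorization theorem: a real symmetric matrix polynomial of degree $2k+1$ with positive definite leading coefficient has a real monic divisor of degree $k$.

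## 1. Introduction

### 1.1. $H$-selfadjoint matrices and canonical bases

An invertible Hermitian matrix $H$ defines the indefinite inner product $[x,y]=y^*Hx$. We call $(A,H)$ a **pair** if $A$ is $H$-selfadjoint, that is, $HA=A^*H$. It is a **real pair** if both matrices are real.

The root subspace $\mathcal R_\lambda$ of a real eigenvalue $\lambda$ has a **canonical basis** $\{e_{i,a}:1\le i\le r,\ 1\le a\le m_i\}$, with $m_1\ge\dots\ge m_r$ and
$$
(A-\lambda)e_{i,a}=e_{i,a-1},\qquad [e_{i,a},e_{j,b}]=\epsilon_i\,\delta_{ij}\,\delta_{a+b,\,m_i+1}. \tag{1}
$$
Here $e_{i,0}=0$, and $\epsilon_i=\pm1$ is the **sign** of the $i$th chain. For a real pair the basis can be taken real [9].

If the pair is real and $\lambda$ is not, we give $\mathcal R_\lambda\subset\mathbb C^n$ the bilinear form $[x,y]=y^THx$. A basis (1) then exists with all $\epsilon_i=1$. It is the part of a flipped orthogonal conjugate symmetric (FOCS) basis that belongs to $\lambda$ [6].

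In both situations we put
$$
W_\lambda=\operatorname{span}\{e_{i,a}:a\le m_i/2\},\qquad C_{\lambda,d}=\operatorname{span}\{e_{1,1},\dots,e_{1,d}\}.
$$
For an invariant subspace $M$ we write $M_\lambda=M\cap\mathcal R_\lambda$, complexifying $M$ if necessary. The orthogonal companion of $M_\lambda$ inside $\mathcal R_\lambda$ is denoted by $M_\lambda^\perp$. A subspace $N$ is **neutral** if $N\subset N^\perp$ and **Lagrangian** if $N=N^\perp$.

### 1.2. Stable subspaces

Let $\theta(M,N)$ be the gap, that is, the distance between the Euclidean orthogonal projections onto $M$ and $N$. For a second pair $(B,G)$ put $\Delta=\|B-A\|+\|G-H\|$.

**Definition 1.1.** An $A$-invariant subspace $M\subset\mathbb C^n$ is **stable** if for each $\eta>0$ there is $\delta>0$ such that every pair $(B,G)$ with $\Delta<\delta$ has a $B$-invariant subspace $M'$ with $\theta(M,M')<\eta$. The same definition with all pairs and subspaces real gives **$\mathbb R$-stability**.

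For example, let $A$ be nilpotent with a chain $e_1,e_2$ and a chain $g$, both of sign $+1$. The perturbation $Be_1=\tau g$ leaves $g$ as the only eigenvector, but it is not $H$-selfadjoint. It becomes so if we also put $Bg=\tau e_2$. The eigenvectors are then $e_1+\mu e_2+(\tau/\mu)g$ with $\mu^3=\tau^2$, and all three tend to $e_1$. So the Jordan basis is lost, while its first vector survives.

*Which parts of a canonical basis survive all selfadjoint perturbations? Is the answer the same over $\mathbb R$ and over $\mathbb C$?*

### 1.3. Earlier results

If $B$ is required to have the Jordan structure of $A$, the whole canonical basis is Lipschitz stable [3, 6]; see also [17]. At the other extreme, when no structure is imposed, the following result is classical.

**Proposition 1.2** (Bart, Gohberg and Kaashoek [1, 2]; Campbell and Daughtry [5]). *An invariant subspace $M$ of a complex matrix is stable under arbitrary perturbations if and only if $M_\lambda$ is $0$ or $\mathcal R_\lambda$ for every eigenvalue with more than one Jordan chain.*

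Stability under selfadjoint perturbations was studied by Ran and Rodman for maximal semidefinite subspaces [15] and for real and complex Lagrangian subspaces [16]. The symplectic setting is treated in [14]. The condition on signs in case (b) of Theorem 1.3, and the stability in that case, go back to [15]. We know of no earlier classification that covers all invariant subspaces.

### 1.4. Main results and the structure of the paper

#### 1.4.1. The complex case

**Theorem 1.3 (Stable subspaces).** *An invariant subspace $M$ of a pair $(A,H)$ is stable if and only if, for every eigenvalue $\lambda$ with $0\ne M_\lambda\neq\mathcal R_\lambda$, one of the following holds.*

- **(a)** *There is only one chain at $\lambda$.*
- **(b)** *$\lambda$ is real, the chains of odd length have a common sign, the chains of even length have a common sign, and $M_\lambda$ or $M_\lambda^\perp$ equals $W_\lambda$.*
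- **(c)** *$\lambda$ is real, all chains except the first have length $1$ and a common sign, and $M_\lambda$ or $M_\lambda^\perp$ equals $C_{\lambda,d}$ with $d\le m_1/2$.*

#### 1.4.2. The real case

**Theorem 1.4 ($\mathbb R$-stable subspaces).** *A real invariant subspace $M$ of a real pair is $\mathbb R$-stable if and only if, for every eigenvalue $\lambda$ with $0\ne M_\lambda\ne\mathcal R_\lambda$, one of the following holds.*

*For real $\lambda$:*

- **(a′)** *There is only one chain, and $\dim M_\lambda$ is even or $m_1$ is odd.*
- **(b′)** *All chains have odd length and the same sign, and $M_\lambda$ or $M_\lambda^\perp$ equals $W_\lambda$.*
- **(c′)** *Condition* (c) *holds, and either $d$ is even, or $m_1$ is odd and all the signs are equal.*

*For nonreal $\lambda$:*

- **(a″)** *There is only one chain.*
- **(b″)** *There are exactly two chains, $m_1+m_2$ is odd, and $M_\lambda$ or $M_\lambda^\perp$ equals $W_\lambda$.*
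- **(c″)** *There are exactly two chains, $m_2=1$, and $M_\lambda$ or $M_\lambda^\perp$ equals $C_{\lambda,d}$ with $d\le m_1/2$.*

For instance, take two chains of length $m$ and equal signs at a real eigenvalue. Then $W_\lambda$ is always stable, but it is $\mathbb R$-stable only for odd $m$. It fails for $m=4$ even though it meets each chain in an even dimension.

**Theorem 1.5 (Rate of stability).** *Let $M$ be stable or $\mathbb R$-stable, and let $m$ be the largest size of a Jordan block of $A$. There is a constant $K=K(A,H,M)$ such that, for small $\Delta$, the subspace $M'$ in Definition 1.1 can be chosen with*
$$\theta(M,M')\le K\Delta^{1/(2m)}. \tag{2}$$
*A bound $K\Delta$ holds if and only if every $M_\lambda$ is $0$ or $\mathcal R_\lambda$.*

We do not claim that the exponent in (2) is optimal.

#### 1.4.3. Real factorization

By a theorem of Langer [12] (see also [10]), a monic Hermitian matrix polynomial of degree $2k$ or $2k+1$ has a *complex* monic divisor of degree $k$. Real factorizations $Q^TQ$ of positive semidefinite polynomials require the determinant to be a square; see [8]. For odd degree we obtain real divisors with no condition on the spectrum.

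**Theorem 1.6 (Real divisors).** *Let $P$ be a real symmetric matrix polynomial of degree $2k+1$ with positive definite leading coefficient. Then $P=RQ$ with real matrix polynomials $R$ and $Q$, where $Q$ is monic of degree $k$. If $P$ runs over a bounded set of monic polynomials of fixed size and degree, then $Q$ can be chosen in a bounded set.*

*In contrast, for every $k\ge1$ there is a monic real symmetric $2\times2$ polynomial of degree $2k$ with no real monic divisor of degree $k$.*

In particular, the equation $X^3+P_2X^2+P_1X+P_0=0$ has a real solution for all real symmetric matrices $P_0,P_1,P_2$.

#### 1.4.4. The structure of the paper

Section 2 contains three reductions. Section 3 shows that no subspace outside the lists is stable, and Section 4 completes the complex case.

The main difficulty is the real case, where a real invariant subspace must contain both or neither of two conjugate eigenvectors. Choosing these pairs is a matroid parity problem, and we need a solution that stays bounded as eigenvalues collide. It is constructed in Section 5. Section 6 completes the proofs of Theorems 1.4 and 1.5, and Section 7 proves Theorem 1.6.

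## 2. Root Subspaces, Weights and Lattices

### 2.1. Reduction to one eigenvalue

Let $\Pi_\lambda$ be the Riesz projections of $A$, and let $\Pi'_\lambda$ be the projection of $B$ for its eigenvalues near $\lambda$. The matrix $T=\sum\Pi'_\lambda\Pi_\lambda$ equals $I+O(\Delta)$, and it is real for real pairs. After replacing $(B,G)$ by $(T^{-1}BT,T^*GT)$, we may assume that $B$ preserves every $\mathcal R_\lambda$. Each invariant subspace of $B$ is then the sum of its parts in these subspaces. Hence stability and its rate can be studied one eigenvalue at a time.

At a nonreal eigenvalue of a complex pair, every perturbation of $A|_{\mathcal R_\lambda}$ extends to a selfadjoint one, by taking its adjoint on $\mathcal R_{\bar\lambda}$. Proposition 1.2 therefore gives Theorem 1.3 at such eigenvalues. At a nonreal eigenvalue of a real pair, every perturbation that is selfadjoint for the bilinear form extends to a real one by conjugation.

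We are left with three **kinds** of pairs: complex with a Hermitian form, complex with a symmetric form, and real. Perturbations are always of the same kind as the pair, and subspaces are real for the third kind. After a shift, $A$ is nilpotent, and we write $W$ and $C_d$ for $W_0$ and $C_{0,d}$.

The $G$-orthogonal companion of a $B$-invariant subspace is $B$-invariant. So $M$ and $M^\perp$ are stable together, with the same rate.

### 2.2. Weights

**Definition 2.1.** Let $(A,H)$ be a pair of any kind, not necessarily nilpotent. A subspace $Z$ **has robust complements** if every sequence of pairs tending to $(A,H)$ has a subsequence with invariant subspaces that converge to a direct complement of $Z$.

For a nilpotent pair, give $e_{i,a}$ the **weight** $2a-m_i-1$. Then $A$ lowers weights by $2$, and the form pairs the weights $w$ and $-w$. The subspace $W$ is spanned by the basis vectors of negative weight.

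**Lemma 2.2.** *Let $A$ be nilpotent. Let $M$ be spanned by the basis vectors of weight at most $k$, and $Z$ by the remaining ones. If $Z$ has robust complements, then $M$ is stable and* (2) *holds.*

*Proof.* There are $\delta,C>0$ such that every pair within $\delta$ of $(A,H)$ has an invariant subspace that is the graph of a map $X:M\to Z$ with $\|X\|\le C$. Otherwise we would obtain a sequence violating Definition 2.1.

For $0<s\le1$ let $D$ multiply the vectors of weight $w$ by $s^w$. The map
$$(B,G)\mapsto(s^{-2}D^{-1}BD,\ DGD),$$
written in the canonical basis, sends pairs to pairs and fixes $(A,H)$. It multiplies $\Delta$ by $O(s^{-2m})$. Take $s$ to be a suitable constant times $\Delta^{1/(2m)}$, so that the image is within $\delta$ of $(A,H)$. If $X$ is the map found for the image, then the graph of $DXD^{-1}$ is $B$-invariant. Since $X$ raises weights, $\|DXD^{-1}\|=O(s)$. ∎

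The same proof works without a form. This gives (2) for a single chain at a nonreal eigenvalue of a complex pair, since such a chain has only one invariant subspace of each dimension.

### 2.3. Arcs and lattices

Let $\mathcal O$ be the ring of convergent power series in a real parameter $t$, with real or complex coefficients according to the kind. Let $F$ be its field of fractions.

An **arc** is a pair $(B,G)$ over $\mathcal O$ that equals $(A,H)$ at $t=0$ and has simple eigenvalues for small $t>0$. On $F^n$ we use the form defined by $G$. By Puiseux's theorem, after replacing $t$ by a power of itself, the eigenvalues and normalized eigenvectors are convergent Laurent series with complex coefficients. We always make this substitution.

**Lemma 2.3.** *Suppose that every arc has an invariant subspace over $F$ whose limit as $t\to0^+$ is a complement of $Z$. Then $Z$ has robust complements.*

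*Proof.* Fix an orthonormal basis $U_0$ of $Z$. Let $\varphi(B,G)$ be the maximum of $|\det[U\ U_0]|$ over orthonormal bases $U$ of $B$-invariant subspaces of the complementary dimension, or $0$ if there are none. This function is semialgebraic and upper semicontinuous.

If the conclusion fails, then $\varphi\to0$ along some sequence tending to $(A,H)$. Pairs with simple eigenvalues are dense, because the discriminant is a nonzero polynomial on the linear space of $G$-selfadjoint matrices. Hence $(A,H,0)$ lies in the closure of
$$\{(B,G,\tau):\ \varphi(B,G)<\tau,\ B\text{ has simple eigenvalues}\}.$$
The analytic curve selection lemma [4] gives an arc along which $\varphi\to0$, contrary to the hypothesis. ∎

A **lattice** $\Lambda_1$ is the $\mathcal O$-span of a basis of $F^n$. Its **reduction** is $\bar\Lambda_1=\Lambda_1/t\Lambda_1$. The reduction of a subspace $M\subset F^n$ is the image of $M\cap\Lambda_1$, and it has the same dimension as $M$. For the standard lattice $\Lambda=\mathcal O^n$, the reduction is the limit as $t\to0^+$.

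A lattice is **admissible** if it is $B$-invariant and the Gram matrix of its basis is invertible over $\mathcal O$. Its reduction then carries a pair, and reduction commutes with taking orthogonal companions. The lattice $\Lambda$ is admissible and reduces to $(A,H)$.

**Lemma 2.4.** *Let $\Lambda_1$ be admissible. By the Smith normal form, choose a basis $v_i$ of $\Lambda$ and integers $a_i$ such that the vectors $t^{a_i}v_i$ form a basis of $\Lambda_1$. Then the list $(a_i)$ is symmetric about $0$. The image $N$ of $\Lambda\cap t\Lambda_1$ in $\bar\Lambda$ is neutral and $A$-invariant, the image of $\Lambda\cap\Lambda_1$ is $N^\perp$, and*
$$N=\operatorname{span}\{\bar v_i:a_i<0\},\qquad N^\perp=\operatorname{span}\{\bar v_i:a_i\le0\}.$$

*Proof.* The dual vectors $v_i^*$ with respect to the form are a basis of $\Lambda$, and the vectors $t^{-a_i}v_i^*$ are a basis of $\Lambda_1$. Uniqueness of the Smith form gives the symmetry. The two images are the displayed spans. They are invariant and mutually orthogonal, and by the symmetry their dimensions add up to $n$. ∎

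## 3. Unstable Subspaces

In this section $(A,H)$ is a real nilpotent pair. Call a complex invariant subspace $M$ **persistent** if every real $H$-selfadjoint $B$ close to $A$ has a complex invariant subspace close to $M$. A nilpotent pair of any kind is real in its canonical basis, and its stable subspaces are persistent. If $M$ is persistent, so is $M^\perp$.

### 3.1. Splitting and merging chains

Split the chains into two groups, so that $A=A_1\oplus A_2$. If $B_1$ is close to $A_1$, there are arbitrarily small real $c$ for which $B_1$ and $A_2+c$ have disjoint spectra. All invariant subspaces of $B_1\oplus(A_2+c)$ then split. Hence a persistent subspace splits, and its two parts are persistent. The same holds for $\mathbb R$-stable subspaces. In particular,
$$M=\operatorname{span}\{e_{i,a}:a\le d_i\} \tag{3}$$
for some integers $d_i$, and we may pass to any subcollection of the chains.

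**Lemma 3.1.** *Suppose that the signature of $H$ is at most $2$ in absolute value. If $M$ is persistent and $d=\dim M\le n/2$, then $M$ is the only real neutral invariant subspace of dimension $d$.*

*Proof.* We may assume that the signature is $0$, $1$ or $2$. Let $N$ be a maximal real neutral invariant subspace, and let $N_1\subset\dots\subset N_\kappa=N$ be a complete real invariant flag. Every real neutral invariant subspace occurs in such a flag.

The operator induced on $N^\perp/N$ has no neutral eigenvector. It is therefore zero, since otherwise the range of its last nonzero power would contain one. It follows that $N^\perp/N$ is definite.

Put $m=2\kappa$ if the signature is $0$, and $m=2\kappa+1$ otherwise. Choose real vectors $v_1,\dots,v_m$ with $[v_a,v_b]=\delta_{a+b,m+1}$ such that $v_1,\dots,v_j$ span $N_j$ for $j\le\kappa$. Let $Jv_a=v_{a-1}$, with $v_0=0$, and let $J$ vanish on the orthogonal companion of these vectors.

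The matrix $A_\tau=A+\tau J$ is selfadjoint. It maps each member of the flag formed by the $N_j$ and their companions into the preceding member, so $A_\tau^m=0$. Since $J^{m-1}\ne0$, we have $A_\tau^{m-1}\ne0$ for small $\tau\neq0$.

If the signature is $0$ or $1$, then $A_\tau$ is a single Jordan block. Its only invariant subspace of dimension $d$ is $N_d$, so $M=N_d$.

Let the signature be $2$. Then $A_\tau$ has canonical chains $e_1,\dots,e_m$ and $g$, both of sign $+1$, and $e_1,\dots,e_j$ span $N_j$ for $j\le\kappa$. Perturb $A_\tau$ to the selfadjoint matrix $B$ with
$$Be_1=s^{\kappa+1}g,\qquad Bg=s^{\kappa+1}e_m,\qquad Be_a=e_{a-1}\quad(a>1).$$
Its eigenvalues are the numbers $s\zeta$ with $\zeta^{m+1}=1$, and its eigenvectors are
$$x_\zeta=g+\sum_{a=1}^m\zeta^as^{a-\kappa-1}e_a .$$
Take any $d$ of these vectors, and eliminate using the Vandermonde matrix $(\zeta^a)_{1\le a\le d}$. If $d\le\kappa$, their span tends to $N_d$ as $s\to0$. Letting $\tau\to0$ then gives $M=N_d$.

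If $d=\kappa+1$, the span tends to $N+\operatorname{span}(e_{\kappa+1}+\gamma g)$. Here $\gamma=\sum c_\zeta$, where $\sum c_\zeta\zeta^a=\delta_{a,\kappa+1}$ for $1\le a\le\kappa+1$. Let $p$ be the monic polynomial with the chosen roots. Then $0=\sum c_\zeta p(\zeta)=1+p(0)\gamma$, so $|\gamma|=1$.

Now perturb $A_\tau$ instead by $Bg=sg$. The only invariant subspaces of dimension $\kappa+1$ are $N+\operatorname{span}(e_{\kappa+1})$ and $N+\operatorname{span}(g)$. In the positive definite plane $N^\perp/N$, these make an angle $\pi/4$ with each of the previous limits, for every $\tau$. No subspace can be approximated by both families, so $d=\kappa+1$ is impossible. ∎

**Proposition 3.2.** *A nonzero proper persistent subspace satisfies* (a), (b) *or* (c).

*Proof.* Assume $r\ge2$. By Lemma 3.1, the part of $M$ in any two chains is neutral or has a neutral companion. So in (3) either all $d_i\le m_i/2$ or all $d_i\ge m_i/2$. Passing to $M^\perp$, we assume the former. By Lemma 3.1 again, in any subcollection of signature at most $2$ in absolute value, the part of $M$ is the only real neutral invariant subspace of its dimension.

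If $d_i>0$, then $d_j=\lfloor m_j/2\rfloor$ for all $j\ne i$. Otherwise we could decrease $d_i$ and increase $d_j$, against uniqueness. Hence either $M=W$, or all chains but the first have length $1$ and $M=C_d$. If no two chains of equal parity have opposite signs, this gives (b) or (c).

Suppose that chains $j$ and $k$ have equal parity and opposite signs, with $m_j\ge m_k$. Put $v=e_{j,d_j+1}+e_{k,d_k+1}$.

If $m_k\ge2$, then $M=W$. Replacing $e_{j,d_j}$ and $e_{k,d_k}$ by $Av$ and $v$ gives a second neutral invariant subspace in these two chains. So $m_k=1$.

If a third chain $i$ had $d_i>0$, then $d_j=(m_j-1)/2$. Replacing $e_{i,d_i}$ by $v$ would contradict uniqueness in the chains $i,j,k$. Thus only $d_j$ is positive, so $j=1$ and all other chains have length $1$. This applies to every such $j,k$, so the chains of length $1$ have a common sign. Hence (c) holds. ∎

**Corollary 3.3.** *A nonzero proper stable subspace of a nilpotent complex symmetric pair satisfies* (a″), (b″) *or* (c″).

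*Proof.* Multiplying a chain by $\sqrt{-1}$ changes its sign, so Proposition 3.2 applies with every choice of signs. If no two chains have equal parity, we are done. Otherwise give two such chains opposite signs, choosing two chains of length $1$ after the first if possible. Then (b) fails, and (c) can hold only with $r=2$. ∎

### 3.2. Obstructions to real subspaces

**Lemma 3.4.** *Suppose that there are two chains, both of length at least $2$ and at least one of even length. Then $W$ is not $\mathbb R$-stable.*

*Proof.* Let $d=\dim W$, and fix a chain of even length. Delete from the basis of $W$ its last vector in that chain. If $d$ is even, also delete its last vector in the other chain. The remaining vectors span a neutral invariant subspace $N$ of even dimension $2k$.

Identify $N^\perp/N$ with $Q\oplus Q'$, spanned by the middle vectors of the fixed chain and of the other chain respectively. Then $\dim Q=2$, and $W/N$ projects onto a line in $Q$. Also $\dim Q'\le1$ if $d$ is odd, and $\dim Q'\le3$ if $d$ is even.

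Split $N$ into planes $P_1,\dots,P_k$ along an invariant flag, and let $P_j'$ be the dual planes. Then $A$ is block upper triangular with respect to
$$P_1,\ \dots,\ P_k,\ Q\oplus Q',\ P'_k,\ \dots,\ P_1'.$$
The diagonal blocks on $P_j$ and $Q$ are nilpotent $2\times2$ matrices. For small $s>0$, a small real selfadjoint perturbation $B_0$ gives them, and their adjoints on $P_j'$, the eigenvalues $\pm is$. On $Q$ we use $\left[\begin{smallmatrix}0&1\\-s^2&0\end{smallmatrix}\right]$. The block on $Q'$ stays nilpotent.

Let $B_1$ have the same diagonal blocks. Let its only other blocks be invertible real intertwiners between consecutive members of $P_1,\dots,P_k,Q$, together with their adjoints. Then $is$ has geometric multiplicity one for $B_1$. The same therefore holds for $B=(1-\tau)B_0+\tau B_1$, for all but finitely many $\tau$. Choose such a $B$ close to $A$. The real invariant subspaces in its root subspace for $\pm is$ are totally ordered by inclusion, and $N$ is one of them.

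Let $M'$ be a real $B$-invariant subspace of dimension $d$. The dimension of its part at the eigenvalue $0$ has the parity of $d$ and is at most $\dim Q'$. So it is at most $d-\dim N$, and therefore $M'\supset N$. The quotient $M'/N$ splits along $Q\oplus Q'$, and its part in $Q$ is $0$ or $Q$. Such subspaces cannot converge to $W$. ∎

**Proposition 3.5.** *A nonzero proper $\mathbb R$-stable subspace satisfies* (a′), (b′) *or* (c′).

*Proof.* By the proof of Lemma 3.1, a subcollection of signature $0$ can be perturbed to one chain $e_1,\dots,e_{2\kappa}$. The further perturbation $Be_1=-se_{2\kappa}$, $s>0$, has no real eigenvalue. So the part of $M$ in such a subcollection has even dimension.

Apply this to one even chain, and to two odd chains of opposite signs. It turns (a) into (a′) and (c) into (c′). In case (b), either all lengths are odd, which is (b′), or there is an even chain. In the latter case Lemma 3.4 shows that all other chains have length $1$, so (c) holds. ∎

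## 4. Stability of Complex Subspaces

**Proposition 4.1.** *The subspaces in* (a)–(c) *for nilpotent Hermitian pairs, and in* (a″)–(c″) *for nilpotent complex symmetric pairs, are stable and satisfy* (2).

*Proof.* By passing to companions we may assume that $M$ is $W$ or $C_d$. Each of these has the form required in Lemma 2.2. By Lemma 2.3 it suffices to show that, along each arc, $M$ is a limit of invariant subspaces. This is clear for a single chain.

**Step 1 (A neutral limit).** In the Hermitian case, normalize the eigenvectors of the arc by $[x,x]=\pm1$ for real eigenvalues and $[x,x']=1$ for conjugate ones. In the symmetric case use $[x,x]=1$. These vectors span an admissible lattice $\Lambda_1$. All eigenvalues vanish at $t=0$, so $B\Lambda_1\subset t\Lambda_1$. The neutral invariant subspace $N$ of Lemma 2.4 therefore satisfies
$$AN^\perp\subset N. \tag{4}$$

Choose eigenvectors whose reductions in $\bar\Lambda_1$ span a complement of the reductions of the vectors $t^{a_j}v_j$ with $a_j\ge0$. Their span over $F$ has a basis
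$$t^{a_i}v_i+\sum_{a_j\ge0}c_{ij}t^{a_j}v_j\qquad(a_i<0,\ c_{ij}\in\mathcal O).$$
Dividing by $t^{a_i}$, we see that this invariant subspace tends to $N$.

**Step 2 (Identifying the limit).** Let $x\ne0$, let $k$ be the largest weight occurring in $x$, and let $x_i$ be its coordinates of weight $k$. If $k\ge0$, then
$$[A^kx,x]=\sum\epsilon_i|x_i|^2\qquad\text{or}\qquad [A^kx,x]=\sum x_i^2, \tag{5}$$
according to the kind. The sum runs over chains with $m_i>k$ and $m_i\equiv k+1\pmod 2$.

In each of (b), (c), (b″) and (c″), the sum is nonzero when $k\ge1$. But (4) gives $[A^kx,x]=0$ for $x\in N^\perp$ and $k\geq1$. Thus $N^\perp\subset W^\perp$, that is, $N\supset W$.

In cases (b) and (b″), the sum (5) is also nonzero for $k=0$. Since $N$ is neutral, $N=W$.

In cases (c) and (c″), the span of the short chains contains no nonzero neutral vector. So $N\cap\ker A$ is a line, and $C_d$ is the only invariant subspace of $N$ of dimension $d$. It is therefore the limit of the span of any $d$ of the chosen eigenvectors. ∎

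Propositions 3.2 and 4.1, with Section 2.1, prove **Theorem 1.3**. Together with Corollary 3.3 they also prove Theorem 1.4 at nonreal eigenvalues.

## 5. Real Invariant Complements

The eigenvectors chosen in Section 4 need not be closed under conjugation. The following result replaces that choice. From now on all spaces are real.

**Theorem 5.1 (Robust real complements).** *Let $(A,H)$ be a real pair with arbitrary spectrum. Let $L$ be a subspace such that*

1. *$[L,L]=[AL,L]=0$;*
2. *$\dim L$ is the number of negative eigenvalues of $H$;*
3. *$L$ contains no nonzero $A$-invariant subspace.*

*Then every subspace $Z$ with $L\subset Z\subset L^\perp$ has robust complements.*

For neutral $L$, condition 2 says that $L^\perp/L$ is positive definite.

**Plan of the proof.** It will suffice to find a complement of $Z$ in the reduction of *some* admissible lattice. If a given lattice offers none, a parity lemma describes the obstruction. Conditions 1 and 2 force the obstruction to contain invariant Lagrangian subspaces. Shifting the lattice along them decreases an integer that is bounded below, by condition 3.

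The parity lemma is a variant of Lovász's matroid parity theorem [13], and we prove it in the form needed. The cells of Section 5.3 are modelled on Edmonds' blossoms [7]; compare the weighted matroid parity algorithm of Iwata and Kobayashi [11].

### 5.1. A parity lemma

For subspaces of one space put $\operatorname{dist}(X,Y)=\dim(X+Y)-\dim(X\cap Y)$. This is a metric, and we call $X$ and $Y$ **adjacent** if their distance is $1$. A **fan with centre $Y$** is a family of subspaces adjacent to $Y$ that have zero intersection and span the whole space. In a plane, the zero subspace and the plane form a fan, with any line as centre.

Let $E=E_0\oplus E_1\oplus\dots\oplus E_q$, where only $E_0$ may be zero. Fix a basis of $E_0$ and, for each $a\ge1$, a fan in $E_a$ with centre $Y_a$. Write $E_I=\bigoplus_{a\in I}E_a$.

A **selection** in $E_I$ is a subspace $\bigoplus_{a\in I}M_a$, where $M_0$ is a coordinate subspace and the other $M_a$ belong to the fans. A subspace $X\subset E_I$ is **critical** if every subspace of $E_I$ adjacent to $X$ has a complement in $E_I$ that is a selection.

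**Lemma 5.2.** *Suppose that no selection is a complement of $Z\subset E$. Then there are a partition $\{0,\dots,q\}=I_0\cup\dots\cup I_p$ with $0\in I_0$, and subspaces $X_j\subset E_{I_j}$, such that*
$$\operatorname{dist}\Big(Z,\bigoplus_{j=0}^pX_j\Big)<\delta_1+\dots+\delta_p. \tag{6}$$
*Here each $j\ge1$ is of one of two types:*

- **(I)** *$X_j$ is critical and $\delta_j=1$;*
- **(II)** *$I_j=\{a\}$, $\dim E_a>2$, $X_j=Y_a$ and $\delta_j=\dim E_a-1$.*

*Proof.* Give $\mathbf E=E\oplus E^*$ the symmetric form $\langle(x,\phi),(y,\psi)\rangle=\phi(y)+\psi(x)$, and define $\mathbf E_a$ and $\mathbf E_I$ likewise. A subspace $X$ with annihilator $X^\circ$ gives the maximal isotropic subspace $\widehat X=X\oplus X^\circ$. Two subspaces are complementary exactly when their hats meet in $0$.

We use the standard geometry of a nonzero split form. Its maximal isotropic subspaces form two connected analytic manifolds, distinguished by the parity of the dimension of intersection with a fixed one. Each hyperplane of a maximal isotropic $\mathbf Y$ lies in exactly one other maximal isotropic $\mathbf M$, called a **neighbour** of $\mathbf Y$. For every maximal isotropic $\mathbf X$,
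$$
\dim(\mathbf M\cap\mathbf X)=\dim(\mathbf Y\cap\mathbf X)+\begin{cases}1&\text{if }\mathbf Y\cap\mathbf X\subset\mathbf M,\\-1&\text{otherwise.}\end{cases}\tag{7}
$$
In the second case $\mathbf M\cap\mathbf X\subset\mathbf Y$. Indeed, the difference is $\pm1$ by parity, and any $y\in\mathbf Y\setminus\mathbf M$ satisfies $\mathbf M\cap y^\perp=\mathbf M\cap\mathbf Y$. The hats of adjacent subspaces are neighbours.

For $a\ge1$ let $\Omega_a$ be the projective space of neighbours of $\widehat Y_a$ in $\mathbf E_a$. Let $\Omega_0$ be one of the two manifolds for $\mathbf E_0$, or a point if $E_0=0$. For $\mathbf M=\bigoplus\mathbf M_a$ with $\mathbf M_a\in\Omega_a$, put
$$D=\mathbf M\cap\widehat X,\qquad \delta(X)=\min_{\mathbf M}\dim D.$$
The minimum is attained on a dense open set.

Let $D_I$ be the projection of $D$ to $\mathbf E_I$. The kernel $K_a$ of $D\to D_a$ does not depend on $\mathbf M_a$. Also $D_a=\mathbf M_a\cap\mathbf X_a$, where $\mathbf X_a$ is the projection to $\mathbf E_a$ of $\widehat X\cap(\mathbf E_a\oplus\bigoplus_{b\ne a}\mathbf M_b)$. As a reduction of $\widehat X$ by an isotropic subspace, $\mathbf X_a$ is maximal isotropic.

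**Step 1 (If $\delta(X)=0$, then a selection complements $X$).** Start with $D=0$, and replace the $\mathbf M_a$ one at a time while keeping $D=0$.

For $a\ge1$, (7) shows that $\widehat Y_a\cap\mathbf X_a$ is a line. The hats of the members of the fan have zero intersection, so one of them misses this line. By (7) it can replace $\mathbf M_a$.

For $a=0$, take a coordinate complement $M_0$ of $T=\mathbf X_0\cap E_0$. The projection of $\mathbf X_0$ to $E_0^*$ lies in $T^\circ$, so $\widehat M_0\cap\mathbf X_0=0$.

It follows that $\delta(Z)\ge1$. If $E_0\ne0$, choose $\Omega_0$ so that $\delta(Z)$ is even. Then $\delta(Z)\ge2$.

**Step 2 (A local maximum).** Starting from $Z$, pass to an adjacent subspace with larger $\delta$ for as long as possible. We arrive at a subspace $X$ with
$$\delta(X)\ge\delta(Z)+\operatorname{dist}(Z,X). \tag{8}$$
Choose a nonempty product $\mathcal U$ of open subsets of the $\Omega_a$ on which $\dim D=\delta(X)$ and all $\dim D_I$ are constant.

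We claim that the spaces $D$ with $\mathbf M\in\mathcal U$ span $\widehat X$. The maps $(x,\phi)\mapsto(sx,\phi/s)$, $s>0$, preserve $\widehat X$ and every $\Omega_a$. Since $\mathcal U$ is open, the span is the sum of its intersections with $E$ and $E^*$. If it were proper, it would lie in $\widehat{X'}$ for some $X'$ adjacent to $X$. Then (7) would give $\dim(\mathbf M\cap\widehat{X'})=\delta(X)+1$ throughout $\mathcal U$. This means $\delta(X')>\delta(X)$, a contradiction.

**Step 3 (Splitting $X$).** For $\mathbf M\in\mathcal U$, each $\mathbf M_a$ minimizes $\dim(\mathbf M_a\cap\mathbf X_a)$ over $\Omega_a$. Hence $\dim D_0\le1$. For $a\ge1$, (7) shows that $\dim D_a\le1$ or $D_a\subset\widehat Y_a$.

If $\dim D_a\ge2$, then by Step 2 the projection of $\widehat X$ lies in $\widehat Y_a$. By maximality, $\widehat X$ contains $\widehat Y_a$ as a direct summand. Thus $D=D_a\oplus K_a$ and $\dim D_a=\dim E_a-1$. We make $\{a\}$ a part of type (II).

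If $D_a=0$, the same argument gives $\mathbf E_a\subset\widehat X$. This happens only for $a=0$ and $E_0=0$, and then we put $I_0=\{0\}$.

For every other index, $K_a$ is a hyperplane of $D$. Group these indices according to $K_a$. The groups are constant on $\mathcal U$, and $D_I$ is a line for each group $I$.

Let $\mathbf M,\mathbf M'\in\mathcal U$ differ only at indices in $I$, and let $v\in D$ and $v'\in D'$. Then
$$0=\langle v,v'\rangle=\langle v_I,v'_I\rangle,$$
because the other components lie in the same isotropic subspaces. On the other hand, if $b\notin I$, then $K_b$ projects onto $D_I$, so $D_I$ does not depend on $\mathbf M_b$. Hence *all* the lines $D_I$, for $\mathbf M\in\mathcal U$, are mutually orthogonal. By Step 2, the projection of $\widehat X$ to $\mathbf E_I$ is isotropic.

Since $\widehat X$ is maximal isotropic, it equals the sum of its projections to the parts. So $X=\bigoplus X_j$ and $D=\bigoplus D_{I_j}$. The part containing $0$ contributes $1$ to $\delta(X)$ if $E_0\ne0$, and $0$ otherwise. Thus (8) gives (6).

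Finally, for a group $I_j$ the lines $D_{I_j}$ span $\widehat X_j$. If $X'$ is adjacent to $X_j$, one of these lines is not in $\widehat{X'}$. By (7) and Step 1, a selection complements $X'$. So $X_j$ is critical. ∎

### 5.2. The obstruction in the presence of a pair

**Lemma 5.3.** *In Lemma 5.2, let $E$ carry a real pair for which the $E_a$ are invariant and mutually orthogonal. For $a\ge1$, assume that $E_a$ has signature $0$, and that $Y_a$ is an invariant Lagrangian subspace of $E_a$ whenever $\dim E_a>2$. Let $L\subset Z\subset L^\perp$, where $L$ satisfies conditions 1 and 2 of Theorem 5.1.*

*Let $\mathcal J$ be the set of $j\ge1$ for which $X_j$ is an invariant Lagrangian subspace of $E_{I_j}$, and let $N=\bigoplus_{j\in\mathcal J}X_j$. Then*
$$2\dim N-2\dim(L\cap N)<\sum_{j\in\mathcal J}\delta_j. \tag{9}$$

*Proof.* Put $X=\bigoplus X_j$, $R_j=X_j\cap X_j^\perp$ and $R=\bigoplus R_j=X\cap X^\perp$. Since $L^\perp/L$ is definite, $Z\cap Z^\perp=L$.

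The subspaces $Z\cap X$ and $Z^\perp\cap X^\perp$ have dimensions adding up to $\dim E-\operatorname{dist}(Z,X)$. They meet in $L\cap R$, and both lie in $(L+R)^\perp$. Therefore
$$\operatorname{dist}(Z,X)\ge\operatorname{dist}(L,R). \tag{10}$$

Let $\nu_j$ be the number of negative squares on $E_{I_j}$, so that $\sum\nu_j=\dim L$. Let $\rho_j$ be the nullity of the form $[Ax,y]$ on $R_j$. Since $R_j$ is neutral, $\rho_j\le\nu_j$. If equality holds and $j\geq1$, then $R_j$ is Lagrangian and invariant, and $X_j=R_j$. Thus an index $j\ge1$ outside $\mathcal J$ has $\rho_j\le\nu_j-1$. Such an index is of type (I), so $\rho_j\le\nu_j-\delta_j$.

Write $R=N\oplus R'$ with $R'=\bigoplus_{j\notin\mathcal J}R_j$. The projection of $L\cap R$ to $R'$ has kernel $L\cap N$, and its image is isotropic for $[Ax,y]$. Hence
$$2\dim(L\cap R)\le2\dim(L\cap N)+\dim R'+\sum_{j\notin\mathcal J}\rho_j.$$
Using $\dim N=\sum_{j\in\mathcal J}\nu_j$, we obtain
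$$\operatorname{dist}(L,R)\ge2\dim N-2\dim(L\cap N)+\sum_{j\ge1,\ j\notin\mathcal J}\delta_j .$$
Together with (6) and (10), this gives (9). ∎

### 5.3. Cells

Fix a real arc $(B,G)$. The space $V=F^n$ is the orthogonal sum of the span $V_0$ of the real eigenvectors and of invariant **planes**, one for each pair of nonreal eigenvalues.

Normalize the real eigenvectors by $[x,x]=\pm1$. In each plane use the basis $\operatorname{Re}x,\operatorname{Im}x$, where $x$ is an eigenvector with $x^TGx=2$. These bases span admissible lattices, which we call **initial**.

We now adjoin $u=\sqrt t$, and take lattices over the ring $\mathcal O'$ of convergent power series in $u$. Everything in Section 2.3 applies with $u$ in place of $t$. A lattice is **even** if it has a basis in $V$, and **odd** if it has a basis in $uV$.

Let $\Lambda_1$ be an even or odd admissible lattice in a sum of planes, and let $X\subset\bar\Lambda_1$ be an invariant Lagrangian subspace. Choose a basis of $\Lambda_1$, lying in $V$ or in $uV$, whose first half reduces to a basis of $X$. Multiply the first half by $u^{-1}$ and the second half by $u$. We call the resulting lattice $\Lambda_2$ the **shift of $\Lambda_1$ along $X$**.

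**Lemma 5.4.** *The shift is independent of the basis, is admissible, and has the opposite parity. The second half of its basis reduces to an invariant Lagrangian subspace $Y\subset\bar\Lambda_2$, and the shift along $Y$ restores $\Lambda_1$.*

*There are identifications $Y\cong\bar\Lambda_1/X$ and $\bar\Lambda_2/Y\cong X$ with the following property. If a subspace defined over $F$ has reductions $M_1$ and $M_2$ in the two lattices, then*
$$M_2\cap Y=(M_1+X)/X,\qquad (M_2+Y)/Y=M_1\cap X. \tag{11}$$

*Proof.* In the chosen basis, the Gram matrix and the matrix of $B$ have entries in $\mathcal O$. The $(1,1)$ block of the first and the $(2,1)$ block of the second are divisible by $t$. The shift divides these blocks by $t$. It multiplies the $(2,2)$ block of the first and the $(1,2)$ block of the second by $t$, and it preserves the Gram determinant. This proves admissibility and the assertions about $Y$.

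Let $\Gamma$ be the $\mathcal O$-span of the basis, which is $\Lambda_1\cap V$ or $\Lambda_1\cap uV$. Let $\Gamma_X\subset\Gamma$ be the preimage of $X$. Then $\Lambda_2=u^{-1}\mathcal O'\Gamma_X$, which does not depend on the basis. The identifications come from $Y\cong t\Gamma/t\Gamma_X$ and $\Gamma_X/t\Gamma=X$. In each equation of (11), the left side contains the right side by the definition of reduction. Since $\dim M_1=\dim M_2$, both inclusions are equalities. ∎

A **cell** consists of an even or odd admissible lattice in a sum of planes, a fan in its reduction, and a nonnegative integer called its **height**. The members of the fan are reductions of $B$-invariant subspaces defined over $F$. Cells are defined recursively.

- A plane with its initial lattice is a cell of height $0$. Its fan consists of $0$ and the whole plane.
- Take one or more cells of the same parity on disjoint sets of planes. Let $X$ be a critical invariant Lagrangian subspace in the sum of their reductions. The shift along $X$ is a cell, said to be **built from** the given ones. Its height is the sum of their heights plus $\dim X-1$, and its fan has centre $Y$.

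We must exhibit the fan in the second case. For $v\notin X$, take a selection $M_1$ complementary to $X+\mathbb Rv$. By (11), the new reduction $M_2$ of the corresponding invariant subspace is a hyperplane of $Y$ that misses the class of $v$. These hyperplanes have zero intersection.

For a hyperplane $X'\subset X$, take a selection $M_1$ complementary to $X'$. By (11), $M_2\supset Y$, and $M_2/Y$ is a line in $X$ that is not contained in $X'$. These subspaces span $\bar\Lambda_2$. The two families together form the required fan.

### 5.4. Proof of Theorem 5.1

By Lemma 2.3 it suffices to treat an arc $(B,G)$.

**Step 1 (Extending $L$ and $Z$ along the arc).** Let the columns of $U$ be a basis of $L$. We claim that the map $U\mapsto(U^THU,\ U^THAU)$ into pairs of symmetric matrices is a submersion at $U$.

Otherwise there are symmetric $S_0,S_1$, not both zero, with $US_0+AUS_1=0$. Then $\ker S_1\subset\ker S_0$, so $\operatorname{Im}S_0\subset\operatorname{Im}S_1$. It follows that $\operatorname{Im}(US_1)$ is an invariant subspace of $L$. Condition 3 gives $S_1=0$ and then $S_0=0$, a contradiction.

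By the implicit function theorem there is a subspace $\mathcal L\subset V$ with limit $L$ and $[\mathcal L,\mathcal L]=[B\mathcal L,\mathcal L]=0$. Choose $\mathcal Z$ with limit $Z$ and $\mathcal L\subset\mathcal Z\subset\mathcal L^\perp$.

**Step 2 (Any admissible lattice will do).** Use the absolute value on Laurent series with $\log|u|=-1$. For a multivector $\pi$, let $\|\pi\|_{\Lambda_1}$ be the largest absolute value of its coordinates in a basis of $\Lambda_1$. Two subspaces of complementary dimensions, with Plücker vectors $\pi$ and $z$, have complementary reductions exactly when
$$\|\pi\wedge z\|_{\Lambda_1}\ge\|\pi\|_{\Lambda_1}\|z\|_{\Lambda_1}.$$

Let $\Lambda_1$ be admissible. Take $v_i$, $a_i$ and $N$ from Lemma 2.4, and put $c=\sum_{a_i>0}a_i$. The neutral vectors of $L^\perp$ lie in $L$, and $AL\subset L^\perp$. So $N\cap L^\perp$ is an invariant subspace of $L$, and is therefore zero. Since $Z$ and $Z^\perp$ both lie in $L^\perp$,
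$$Z\cap N=0,\qquad Z+N^\perp=\mathbb R^n.$$
Thus $Z$ has a nonzero Plücker coordinate in the basis $\bar v_i$ that involves all indices with $a_i>0$ and none with $a_i<0$. For the Plücker vector $z$ of $\mathcal Z$ and for every $\pi$, we get
$$\|z\|_{\Lambda_1}=e^c\|z\|_\Lambda,\qquad\|\pi\|_{\Lambda_1}\ge e^{-c}\|\pi\|_\Lambda. \tag{12}$$
In the top degree the two norms agree, because $\sum a_i=0$. Hence a subspace that complements $\mathcal Z$ in the reduction of $\Lambda_1$ also does so in the reduction of $\Lambda$.

The first equation in (12) applies to $\mathcal L$ as well. So, for a fixed Plücker vector $\ell$ of $\mathcal L$, the integers $\log\|\ell\|_{\Lambda_1}$ are bounded below.

**Step 3 (Choosing the lattice).** A **state** is a family of cells that uses each plane exactly once. Its lattice $\Lambda_1$ is the sum of the lattices of its cells and the initial lattice of $V_0$. Put
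$$\Phi=\log\|\ell\|_{\Lambda_1}+\text{(the sum of the heights of its cells)}.$$
This integer is bounded below, so we can choose a state that minimizes it.

The reduction $\bar\Lambda_1$ is the orthogonal sum of an even and an odd part. The substitution $u\mapsto-u$ acts on them as $+1$ and $-1$, and it preserves $\mathcal L$ and $\mathcal Z$. So the reductions $\bar L$ and $\bar Z$ split along the two parts.

An admissible lattice reduces to a form with the signature that its Gram matrix has for small $t>0$. Hence $\bar L$ satisfies conditions 1 and 2, and so do its two components. The reduction of every cell has signature $0$.

In each of the two parts, let the $E_a$, $a\geq1$, be the reductions of the cells. In the even part let $E_0$ be the reduction of $V_0$ with its basis of eigenvectors, and in the odd part let $E_0=0$. Every selection is the reduction of an invariant subspace. If both components of $\bar Z$ are complemented by selections, Step 2 finishes the proof.

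**Step 4 (Otherwise $\Phi$ can be decreased).** Apply Lemmas 5.2 and 5.3 in a part where no selection works. From now on $N$ is the subspace in Lemma 5.3. For each $j\in\mathcal J$, shift the sum of the cells in $I_j$ along $X_j$.

For type (I), this builds a new cell, and the total height increases by $\dim X_j-1$. For type (II), the cell is not an initial plane, and we replace it by the cells from which it was built. The total height then decreases by $\dim X_j-1$, while $\delta_j=2\dim X_j-1$. In both cases the change is $\dim X_j-\delta_j$. We obtain a new state, with lattice $\Lambda_2$, and the total height changes by
$$\dim N-\sum_{j\in\mathcal J}\delta_j. \tag{13}$$

It remains to compare the norms of $\ell$. There is a basis $b_i$ of $\Lambda_1$, each vector lying in $V$ or $uV$, such that the vectors $u^{w_i}b_i$ form a basis of $\Lambda_2$, with $w_i\in\{-1,0,1\}$. The vectors with $w_i=-1$ reduce to a basis of $N$, and those with $w_i\le0$ to a basis of $N^\perp$. All vectors with $w_i\ne0$ have the same parity.

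Among the index sets $S$ of nonzero Plücker coordinates of $\bar L$, choose one that maximizes $w(S)=\sum_{i\in S}w_i$. Then $\mathcal L$ has a basis
$$b_j+\sum_{i\notin S}c_{ij}b_i\qquad(j\in S,\ c_{ij}\in\mathcal O').$$
If $w_i>w_j$, maximality shows that $u$ divides $c_{ij}$. If $w_i-w_j=2$, then $b_i$ and $b_j$ have the same parity, so $c_{ij}\in F$ and $u^2$ divides it. Thus all the new coefficients $c_{ij}u^{w_j-w_i}$ lie in $\mathcal O'$, and
$$\log\|\ell\|_{\Lambda_2}=\log\|\ell\|_{\Lambda_1}+w(S).$$

The coordinates in $S$ are injective on $\bar L\cap N$. So $S$ has at least $\dim(\bar L\cap N)$ indices with $w_i=-1$. The number of its indices with $w_i=1$ is at most the rank of the pairing between $\bar L$ and $N$, which is at most $\dim N-\dim(\bar L\cap N)$. Therefore
$$w(S)\le\dim N-2\dim(\bar L\cap N).$$
Adding (13) and using (9), we see that $\Phi$ has decreased. This contradicts the choice of the state. ∎

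## 6. Stability of Real Subspaces

**Proof of Theorem 1.4.** Necessity was proved in Section 3, and nonreal eigenvalues were treated in Section 4. It remains to verify the hypothesis of Lemma 2.2 for a real nilpotent pair in cases (a′)–(c′), with $M=W$ or $M=C_d$. We use an elementary fact:

$(*)$ *A real matrix of size $j\ge d$ has a real invariant subspace of dimension $d$ if $d$ is even or $j$ is odd.*

**Case (a′).** This follows from $(*)$, since $A$ has only one invariant subspace of each dimension.

**Case (b′).** Replacing $H$ by $-H$, assume that all signs are $+1$. All weights are even. The span $L$ of the basis vectors of positive weight satisfies conditions 1 and 2 of Theorem 5.1. It satisfies condition 3 because $L\cap\ker A=0$. Hence $Z=L^\perp$, which is spanned by the vectors of nonnegative weight, has robust complements.

**Case (c′).** We may assume that the short chains have sign $+1$. Let $S$ be their span, and put $m=m_1$. Define
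$$
p(z)=\begin{cases}z^m&\text{if $m$ is odd and }\epsilon_1=1,\\ z^m(z+\epsilon_1)&\text{if $m$ is even},\\ z^m(z^2-1)&\text{if $m$ is odd and }\epsilon_1=-1.\end{cases}
$$
Its degree is $m+h=2k+1$, with $h\in\{0,1,2\}$.

On $\mathbb R[z]/(p)$, let $[f,g]$ be the sum of the residues of $fg/p$. Multiplication by $z$ is selfadjoint. Its root subspace at $0$ is one chain of length $m$, whose sign is that of $p(z)/z^m$ at $0$, namely $\epsilon_1$. So $\mathbb R[z]/(p)\oplus S$ is our pair together with a fixed orthogonal summand of dimension $h$, whose eigenvalues are among $\pm1$. We add the same summand to every perturbation.

The space $L$ of polynomials of degree less than $k$ satisfies the conditions of Theorem 5.1. Its companion is the sum of $S$ and the polynomials of degree at most $k$.

Apply that theorem with $Z=L\oplus S$ to a sequence of perturbations, and discard the parts of the invariant subspaces at $\pm1$. We obtain invariant subspaces of the original perturbations, of dimension at least $k+1-h\ge\lfloor m/2\rfloor\ge d$, whose limit meets $S$ in $0$. If $d$ is odd, then $h=0$. In that case we use $Z=L\oplus S$ or $Z=L^\perp$, so that the dimension, $k+1$ or $k$, is odd. It is still at least $d$.

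By $(*)$ and compactness, a subsequence has invariant subspaces of dimension $d$ whose limit $N$ satisfies $N\cap S=0$. Since $N\subset\ker A^d=C_d\oplus S$, it is a complement of $S\oplus\operatorname{span}\{e_{1,a}:a>d\}$. This is the hypothesis of Lemma 2.2. ∎

**Proof of Theorem 1.5.** Every nontrivial case above was obtained from Lemma 2.2, so (2) holds. If every $M_\lambda$ is $0$ or $\mathcal R_\lambda$, the Riesz projections give a Lipschitz bound.

Otherwise the lists show that some $M_\lambda$ has the form (3) with $0<d_i<m_i$ for some chain $i$. Perturb $A$ on $\mathcal R_\lambda$ by $(B-\lambda)e_{i,1}=\tau e_{i,m_i}$, and extend this as in Section 2.1. An invariant subspace $M'$ within $O(\tau)$ of $M$ would have a part of dimension $d_i$ in this chain, within $O(\tau)$ of the corresponding part of $M$. The determinant of $B-\lambda$ on that part would be $O(\tau)$. But its modulus is $\tau^{d_i/m_i}$, a contradiction as $\tau\to0^+$. ∎

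## 7. Real Factorization of Symmetric Matrix Polynomials

**Proof of Theorem 1.6.** Let $P$ have size $r$ and leading coefficient $P_{2k+1}>0$. Let $A$ be multiplication by $z$ on $\mathbb R[z]^r/P\,\mathbb R[z]^r$. Let $[f,g]$ be the coefficient of $z^{-1}$ in the expansion of $g^TP^{-1}f$ at infinity.

This form is well defined and symmetric, and $A$ is selfadjoint. In the monomial basis, the Gram matrix is block antitriangular with $P_{2k+1}^{-1}$ on the antidiagonal. Let $L$ consist of the vectors of degree less than $k$. Then $L^\perp$ consists of those of degree at most $k$, the quotient $L^\perp/L$ is positive definite, and $AL\subset L^\perp$. Repeated multiplication by $z$ takes every nonzero vector out of $L$. So Theorem 5.1, applied to a constant sequence, gives a real invariant complement of $L$.

Its preimage is a submodule $\mathcal M$ with $\mathbb R[z]^r=\mathcal M\oplus L$. There is a unique monic $Q_0$ of degree $k$ whose columns lie in $\mathcal M$, and division with remainder gives $\mathcal M=Q_0\mathbb R[z]^r$. The columns of $P$ lie in $\mathcal M$, so $P=Q_0R_0$. Transposing gives $P=R_0^TQ_0^T$, as required.

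The pair depends continuously on $P$, and $Q_0$ depends continuously on the complement. By Theorem 5.1, every convergent sequence of monic polynomials has a subsequence with convergent divisors. This proves the boundedness statement.

For degree $2k$, put
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad T(z)=(zI-J)^{k-1},\qquad P(z)=T(z)^T\begin{bmatrix}z^2+1&0\\0&z^2\end{bmatrix}T(z).$$
Then $\det P=z^2(z^2+1)^{2k-1}$. The matrix $P(0)$ has rank one. So does $P(i)$, because the range of $T(i)$ contains a vector with nonzero second coordinate. Hence multiplication by $z$ on the space of polynomial rows modulo the rows of $P$ has one Jordan block at each of $0$, $i$ and $-i$. It therefore has exactly two real invariant subspaces of codimension $2k$.

These two subspaces come from the row modules of $\operatorname{diag}(z^2+1,1)\,T$ and $\operatorname{diag}(1,z^2)\,T$. Each of these modules contains a nonzero row of degree $k-1$, so neither is the row module of a monic polynomial of degree $k$. Thus $P$ has no real monic right divisor of degree $k$, and by symmetry it has no left one. ∎
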